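\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbf R}
\newcommand{\UU}{\mathbf U}
\newcommand{\EE}{\mathbb E}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Proof of Linear Convergence for the\\ Randomized Primal-Dual Coordinate Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized primal-dual coordinate (RPDC) method solves linear constrained convex programs by updating one random block of variables and then the multiplier. Zhu and Zhao proved that it converges linearly in expectation under global strong metric subregularity. We give a short, self-contained proof of their theorem, with the same Lyapunov function and the same range of step sizes. An exact identity accounts for the multiplier update and leaves a single coordinate descent step with the multiplier held fixed. The proof also improves the rate. With $N$ blocks it gives the contraction factor $1-1/(CN)$, which has the optimal order in $N$, whereas the original proof gives $1-O(N^{-3})$.
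\end{abstract}

\section{Introduction}
We study the linear constrained convex programming (LCCP) problem
\begin{equation}
\begin{array}{lll}
\mbox{(P):}&\min&F(u)=G(u)+J(u)\\
&\mbox{s.t.}&Au=b,\quad u\in\UU=\UU_1\times\cdots\times\UU_N\subset\RR^n .
\end{array}
\end{equation}
The sets $\UU_i\subset\RR^{n_i}$ are closed and convex, $G$ is smooth and convex, and $J(u)=\sum_{i=1}^NJ_i(u_i)$ is convex on $\UU$. The matrix $A=(A_1,\dots,A_N)\in\RR^{m\times n}$ is split into the same $N$ blocks, and $b\in\RR^m$.

\subsection{Motivation}
The main theorem of Zhu and Zhao~\cite[Theorem~3]{ZZ} says that RPDC contracts an explicit function $\phi$ in expectation. Their proof, the only one we know, has five stages.
\begin{enumerate}
\item Estimate the primal half of a Lagrangian gap at an arbitrary comparison point.
\item Estimate the dual half. Both halves produce a cross term $\langle Au^k-b,Au^{k+1}-b\rangle$, which must be expanded and bounded. Their sum is a descent inequality for an auxiliary function $\Lambda$.
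\item Convert the remainder, through Jensen's inequality and a chain of norm estimates, into the fixed-point residual of a deterministic primal-dual method.
\item Transfer the descent inequality from $\Lambda$ to $\phi$.
\item Bound $\phi$ by its expected decrease, using subregularity.
\end{enumerate}
The gap estimate also yields their $O(1/t)$ rate, but linear convergence does not need it. We replace the first four stages by one identity and the basic inequality of coordinate descent. The identity says that $\phi(u^{k+1},p^{k+1})$ equals the usual coordinate descent potential at $u^{k+1}$, formed with the \emph{old} multiplier $p^k$, minus a positive multiple of $\|Au^{k+1}-b\|^2$. The cross terms never arise, and the remainder is already in the form that the last stage requires.

\subsection{Related works}
RPDC is a coordinate version of the auxiliary problem principle for augmented Lagrangians of Cohen and Zhu~\cite{CZ}. We take the method, the function $\phi$ and the statement to be proved from~\cite{ZZ}.

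For problems without coupling constraints, Nesterov~\cite{Nes} analyzed randomized coordinate descent with the potential ``squared distance plus objective gap'', and Lu and Xiao~\cite[Theorem~1]{LX} extended this to composite objectives. Our Lemma~\ref{lem:primal} is their argument, applied to the augmented Lagrangian with the Bregman three-point identity of Chen and Teboulle~\cite{CT}.

For linear constraints, Gao, Xu and Zhang~\cite{GXZ} proved an $O(1/t)$ rate for the method with quadratic proximal terms. Xu and Zhang~\cite{XZ} accelerated it and obtained a linear rate for a modified method under strong convexity and a rank condition. Lemma~3.1 in each of these papers is a one-step inequality related to our Lemmas~\ref{lem:dual} and~\ref{lem:primal} combined.

Latafat, Freris and Patrinos~\cite{LFP} and Alacaoglu, Fercoq and Cevher~\cite{AFC} derived linear rates from metric subregularity for other randomized primal-dual methods. In~\cite{AFC} the guaranteed decrease is proportional to the smallest sampling probability. As in these works and in~\cite{ZZ}, we apply subregularity at a point where all blocks have been updated.

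\subsection{Main contributions and outline}
\begin{itemize}
\item[(i)] We reduce the analysis of RPDC to coordinate descent with a fixed multiplier, and so obtain a short proof of~\cite[Theorem~3]{ZZ}. It relies on no result from the papers above.
\item[(ii)] The same proof gives the contraction factor $1-1/(CN)$. No factor below $1-1/N$ is possible.
\end{itemize}
Section~\ref{sec:pre} fixes notation, Section~\ref{sec:descent} analyzes one iteration, and Section~\ref{sec:linear} states the theorem. Section~\ref{sec:ex} discusses the assumptions and Section~\ref{sec:ccl} concludes. The proofs follow in the supplementary material.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and assumptions}
Norms of vectors are Euclidean, and $\|A\|^2=\lambda_{\max}(A^\top A)$. We regard $J_i$ as a function on $\UU_i$ and give it the value $+\infty$ elsewhere. Thus $\partial J$ includes the normal cone of $\UU$. It is the set written $\partial J+\mathcal N_{\UU}$ in the optimality conditions of~\cite{ZZ}.

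\begin{assumption}\label{as1}
$J$ is proper, convex and lower semicontinuous. $G$ is convex with $B_G$-Lipschitz gradient. The Lagrangian of {\rm(P)} has a saddle point $w^*=(u^*,p^*)$.
\end{assumption}

\subsection{Lagrangian and Karush-Kuhn-Tucker mapping}
For $w=(u,p)$, the Lagrangian, the augmented Lagrangian and the KKT mapping are
\begin{gather*}
L(u,p)=F(u)+\langle p,Au-b\rangle,\qquad
L_\gamma(u,p)=L(u,p)+\frac\gamma2\|Au-b\|^2,\\
H(w)=\begin{pmatrix}\nabla G(u)+\partial J(u)+A^\top p\\ b-Au\end{pmatrix},
\end{gather*}
where $\gamma>0$. The saddle point satisfies $Au^*=b$ and $L(u,p^*)\ge F(u^*)$ for all $u\in\UU$.

\section{Descent analysis of RPDC}\label{sec:descent}
RPDC uses a core function $K$, its Bregman distance $D(x,u)=K(x)-K(u)-\langle\nabla K(u),x-u\rangle$, and step sizes $\epsilon,\rho>0$.

\begin{assumption}\label{as2}
The core function $K(u)=\sum_{i=1}^NK_i(u_i)$ is $\beta$-strongly convex with $B$-Lipschitz gradient on $\UU$, and
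\[
\epsilon\,(B_G+\gamma\|A\|^2)<\beta,\qquad \theta:=\frac{(2N-1)\rho}{2\gamma}<1 .
\]
\end{assumption}
These are the step-size conditions of~\cite{ZZ}. Additivity of $K$ is introduced there in the text rather than in the numbered assumption. The proof there uses it, and Section~\ref{sec:add} shows that the theorem is false without it.

Start from $w^0\in\dom J\times\RR^m$. At iteration $k$, draw $i=i(k)$ uniformly from $\{1,\dots,N\}$, independently of the past, put $q^k=p^k+\gamma(Au^k-b)$, and compute
\[
\mbox{\bf RPDC}\quad
\left\{\begin{aligned}
u^{k+1}&=\arg\min_{x\in\UU}\ \langle\nabla_iG(u^k)+A_i^\top q^k,x_i\rangle+J_i(x_i)+\tfrac1\epsilon D(x,u^k),\\
p^{k+1}&=p^k+\rho(Au^{k+1}-b).
\end{aligned}\right.
\]
The Lyapunov function of~\cite{ZZ} is
\begin{align*}
\phi(w,w^*)={}&D(u^*,u)+\frac{\epsilon}{2N\rho}\|p-p^*\|^2+\frac{\epsilon(N-2)\gamma}{2N}\|Au-b\|^2\\
&+\frac{\epsilon(N-1)}N\big[L(u,p)-L(u^*,p^*)\big]+\frac\epsilon N\big[L(u,p^*)-L(u^*,p^*)\big].
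\end{align*}

\subsection{Normalization}
Replace $G(u)$ by $G(u)+\langle p^*,Au-b\rangle-F(u^*)$ and $(K,\epsilon)$ by $(K/\epsilon,1)$, and take $w-w^*$ as the variable. Up to this translation, the iterates and $H$ are unchanged, while $\phi$, $\beta$ and $B$ are divided by $\epsilon$. In the three lemmas and in all proofs we may therefore assume
\begin{equation}\label{eq:norm}
w^*=0,\qquad b=0,\qquad\epsilon=1,\qquad F\ge F(0)=0.
\end{equation}
Dropping the argument $w^*$, we then have
\begin{equation}\label{eq:phi}
\phi(u,p)=D(0,u)+F(u)+\frac{\|p\|^2}{2N\rho}+\frac{N-1}N\langle p,Au\rangle+\frac{(N-2)\gamma}{2N}\|Au\|^2 .
\end{equation}
The two step-size conditions say exactly that
\[
a:=\tfrac12\big(\beta-B_G-\gamma\|A\|^2\big)>0,\qquad
\kappa:=\gamma-\big(N-\tfrac12\big)\rho=(1-\theta)\gamma>0 .
\]

\subsection{The dual step}
Define
\[
\Psi(u,p)=D(0,u)+L_\gamma(u,p)+\frac{\|p\|^2}{2N\rho}.
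\]
For fixed $p$ this is, up to a constant, the ``distance plus objective'' potential of coordinate descent on $L_\gamma(\cdot,p)$. It describes $\phi$ both before and after a multiplier update.

\begin{lemma}[Identity for the multiplier update]\label{lem:dual}
For all $(u,p)\in\dom J\times\RR^m$,
\begin{itemize}
\item[\rm(i)] $\phi(u,p)=\Psi(u,p)-\frac1N\langle p+\gamma Au,Au\rangle$;
\item[\rm(ii)] $\phi(u,p+\rho Au)=\Psi(u,p)-\frac\kappa N\|Au\|^2$.
\end{itemize}
\end{lemma}

\subsection{The primal step}
Write $w=(u,p)$ for the current iterate, $w^+=(u^+,p^+)$ for the next one, and $\EE_i$ for the average over the chosen block. Put
\[
q=p+\gamma Au,\qquad g=\nabla G(u)+A^\top q,\qquad
v=\arg\min_{x\in\UU}\ \langle g,x\rangle+J(x)+D(x,u).
\]
The problem defining $v$ is strongly convex and splits over the blocks. Hence $u^+$ is $u$ with the block $u_i$ replaced by $v_i$. The optimality condition for $v$, which also holds block by block, is
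\begin{equation}\label{eq:opt}
s:=\nabla K(u)-\nabla K(v)-g\in\partial J(v).
\end{equation}

\begin{lemma}[Coordinate descent with a fixed multiplier]\label{lem:primal}
Under Assumptions~\ref{as1} and~\ref{as2},
\[
\EE_i\Psi(u^+,p)\le\phi(w)-\frac1N\big[F(u)+a\|v-u\|^2\big].
\]
\end{lemma}

\section{Linear convergence of RPDC under global strong metric subregularity}\label{sec:linear}
\begin{definition}[Global strong metric subregularity]
The mapping $H$ is globally strongly metrically subregular at $w^*$ for $0$, with constant $\mathfrak c>0$, if
\begin{equation}\label{eq:sms}
\|w-w^*\|\le\mathfrak c\,\|\xi\|\qquad\mbox{for all $w$ and all $\xi\in H(w)$.}
\end{equation}
\end{definition}
Under this condition, the terms subtracted in Lemmas~\ref{lem:dual}(ii) and~\ref{lem:primal} control $\phi$, whichever block is chosen.

\begin{lemma}[Error bound]\label{lem:eb}
Under Assumptions~\ref{as1} and~\ref{as2} and condition~\eqref{eq:sms}, there is a constant $C>1$ such that, for every $w\in\dom J\times\RR^m$ and every block $i$,
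\[
\phi(w)\le C\big[F(u)+a\|v-u\|^2+\kappa\|Au^+\|^2\big].
\]
\end{lemma}

We state the conclusions in the original variables.

\begin{theorem}[Linear convergence of RPDC]\label{thm}
Let Assumptions~\ref{as1} and~\ref{as2} and condition~\eqref{eq:sms} hold. Then, for every starting point and all $k\ge0$,
\begin{equation}\label{eq:main}
\EE\,\phi(w^k,w^*)\le\alpha^k\phi(w^0,w^*),
\end{equation}
where $\alpha=1-\frac1{CN}\in(0,1)$ and $C$ depends only on $\mathfrak c,\beta,B,B_G,\|A\|,\epsilon,\gamma$ and $\theta$.
\end{theorem}

The existence of some $\alpha\in(0,1)$ satisfying~\eqref{eq:main} is~\cite[Theorem~3]{ZZ}. The factor constructed there has $1-\alpha\le d_4\le\epsilon\gamma/N^3$, where $d_4$ is the constant of~\cite[Lemma~2]{ZZ}. The extra powers of $N$ enter in the third stage of that proof, which ours omits.

\begin{corollary}[R-linear rate and optimal order in $N$]\label{cor}
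Under the assumptions of Theorem~\ref{thm}:
\begin{itemize}
\item[\rm(i)] There is $d>0$ with $\phi(w,w^*)\ge d\|w-w^*\|^2$ for all $w\in\UU\times\RR^m$. Hence
\[
\|\EE w^k-w^*\|^2\le\EE\|w^k-w^*\|^2\le\alpha^k\phi(w^0,w^*)/d .
\]
\item[\rm(ii)] If $u^0\ne u^*$, then~\eqref{eq:main} cannot hold for all $k$ with a factor $0<\alpha<1-1/N$.
\end{itemize}
\end{corollary}

\section{Two examples on the assumptions}\label{sec:ex}
These examples delimit the theorem and play no part in its proof.

\subsection{A non-additive core function}\label{sec:add}
Take $N=2$, $\UU=\RR^2$, $G=0$, $J(u)=3u_2^2$ and the constraint $u_1=0$. Then $H(w)=(p,6u_2,-u_1)$ satisfies~\eqref{eq:sms} with $w^*=0$ and $\mathfrak c=1$. Let $K(u)=u_1^2+u_1u_2+u_2^2$, so that $\beta=1$, and let $\epsilon=1$, $\gamma=\frac12$, $\rho=\frac14$. Every assumption holds except additivity of $K$, and
\[
\phi(w)=K(u)+3u_2^2+p^2+\tfrac12pu_1 .
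\]
At $w^0=(0,0,3)$ we have $\phi=9$. Choosing block 2 gives $w^1=w^0$. Choosing block 1 gives $w^1=(-2,1,\frac52)$, where $\phi=\frac{39}4$. So $\EE\phi(w^1)>\phi(w^0)$, and~\eqref{eq:main} fails for every $\alpha<1$.

\subsection{A bounded domain}
Let $\UU$ be bounded and $m\ge1$. For each $p$, a minimizer $u$ of $L(\cdot,p)$ gives $(0,b-Au)\in H(u,p)$. This vector stays bounded as $\|p\|\to\infty$, so~\eqref{eq:sms} fails. In particular, the subregularity asserted for the support vector machine in~\cite[Proposition~1]{ZZ} can hold only in a local form. See~\cite{AFC} for the same distinction in piecewise linear-quadratic problems.

\section{Conclusions}\label{sec:ccl}
Linear convergence of RPDC follows from an identity for the dual step, a coordinate descent inequality for the primal step, and an error bound. The condition on $\rho$ gives the remainder in the identity the right sign, and the condition on $\epsilon$ does the same in the inequality. Using these two remainders directly shortens the proof and gives the optimal order in the number of blocks.

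\appendix
\section*{Supplementary material}
The normalization~\eqref{eq:norm} is in force throughout.

\section{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Statement (i) is a regrouping of~\eqref{eq:phi}. For (ii), let $r=Au$. By the definition of $\Psi$,
\[
\Psi(u,p+\rho r)=\Psi(u,p)+\frac1N\langle p,r\rangle+\Big(\rho+\frac\rho{2N}\Big)\|r\|^2 .
\]
By (i), we obtain $\phi(u,p+\rho r)$ by subtracting $\frac1N\langle p,r\rangle+\frac{\rho+\gamma}N\|r\|^2$. The inner products cancel, and the coefficient of $\|r\|^2$ becomes $\rho-\frac\rho{2N}-\frac\gamma N=-\frac\kappa N$.
\end{proof}

\section{Proof of Lemma~\ref{lem:primal}}
\begin{proof}
The smooth part $f(x)=G(x)+\langle p,Ax\rangle+\frac\gamma2\|Ax\|^2$ of $L_\gamma(\cdot,p)$ has $\nabla f(u)=g$, and its gradient is Lipschitz with constant $B_G+\gamma\|A\|^2=\beta-2a$. Since only block $i$ moves,
\begin{align*}
f(u^+)-f(u)&\le\langle g_i,v_i-u_i\rangle+\big(\tfrac\beta2-a\big)\|v_i-u_i\|^2,\\
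J(u^+)-J(u)&\le\langle s_i,v_i\rangle+J_i(0)-J_i(u_i),\\
D(0,u^+)-D(0,u)&=\langle\nabla K(u^+)-\nabla K(u),u^+\rangle-D(u^+,u)\\
&\le-\langle g_i+s_i,v_i\rangle-\tfrac\beta2\|v_i-u_i\|^2 .
\end{align*}
The first inequality is smoothness of $f$, and the second is $s_i\in\partial J_i(v_i)$. The equality follows by expanding $D$, and the last inequality uses~\eqref{eq:opt} and strong convexity of $K$. Adding the three bounds gives
\[
\Psi(u^+,p)-\Psi(u,p)\le-\big[\langle g_i,u_i\rangle+J_i(u_i)-J_i(0)\big]-a\|v_i-u_i\|^2 .
\]
By convexity of $G$ and $F(0)=0$, the brackets sum over $i$ to
\[
\langle q,Au\rangle+\langle\nabla G(u),u\rangle+J(u)-J(0)\ge\langle q,Au\rangle+F(u).
\]
Average over $i$ and use $\Psi(u,p)-\frac1N\langle q,Au\rangle=\phi(w)$, which is Lemma~\ref{lem:dual}(i).
\end{proof}

\section{Proof of Lemma~\ref{lem:eb}}
\begin{proof}
Let $R=\big(a\|v-u\|^2+\kappa\|Au^+\|^2\big)^{1/2}$. By~\eqref{eq:opt},
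\[
\big(\nabla G(v)-\nabla G(u)+\nabla K(u)-\nabla K(v),\ -Av\big)\in H(v,q).
\]
The vector $v-u^+$ is $v-u$ with block $i$ set to zero, so $\|Av\|\le\|A\|\,\|v-u\|+\|Au^+\|$. Thus~\eqref{eq:sms} gives
\[
\|(v,q)\|\le\mathfrak c\,(B_G+B+\|A\|)\,\|v-u\|+\mathfrak c\,\|Au^+\| .
\]
Since $w=(u,q-\gamma Au)$, it follows that
\[
\|w\|\le(1+\gamma\|A\|)\big(\|(v,q)\|+\|v-u\|\big)\le C_1R .
\]
Also,~\eqref{eq:phi} and $D(0,u)\le\frac B2\|u\|^2$ give $\phi(w)\le F(u)+C_2\|w\|^2$. As $N\rho\ge\theta\gamma$, we may take
\[
C_1=(1+\gamma\|A\|)\Big(\frac{1+\mathfrak c(B_G+B+\|A\|)}{\sqrt a}+\frac{\mathfrak c}{\sqrt\kappa}\Big),\qquad
C_2=\frac12\Big(B+\|A\|+\gamma\|A\|^2+\frac1{\theta\gamma}\Big).
\]
Because $F\ge0$, the lemma holds with $C=1+C_1^2C_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm} (Linear convergence of RPDC)}
\begin{proof}
Apply Lemma~\ref{lem:dual}(ii) at $(u^+,p)$, then Lemma~\ref{lem:primal}, then Lemma~\ref{lem:eb}:
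\begin{align*}
\EE_i\phi(w^+)&=\EE_i\Big[\Psi(u^+,p)-\frac\kappa N\|Au^+\|^2\Big]\\
&\le\phi(w)-\frac1N\,\EE_i\big[F(u)+a\|v-u\|^2+\kappa\|Au^+\|^2\big]
\le\Big(1-\frac1{CN}\Big)\phi(w).
\end{align*}
Take total expectations and iterate. The formula for $C$, with $\kappa=(1-\theta)\gamma$, involves only the stated parameters.
\end{proof}

\section{Proof of Corollary~\ref{cor} (R-linear rate and optimal order in $N$)}
\begin{proof}
(i) Completing the square in~\eqref{eq:phi} gives
\begin{align*}
\phi(w)&=F(u)+\Big[D(0,u)-\frac\gamma{2N}\|Au\|^2\Big]+\frac{N-1}{2N\gamma}\|p+\gamma Au\|^2+\frac{\gamma-(N-1)\rho}{2N\rho\gamma}\|p\|^2\\
&\ge a\|u\|^2+\frac{\kappa}{2N\rho\gamma}\|p\|^2 .
\end{align*}
The rest follows from Theorem~\ref{thm} and convexity of $\|\cdot\|^2$.

(ii) Choose $j$ with $u_j^0\ne0$. With probability $(1-1/N)^k$, block $j$ is not selected in the first $k$ iterations. By (i), $\EE\phi(w^k)\ge d\,\|u_j^0\|^2(1-1/N)^k$ for all $k\ge1$, which rules out a smaller factor.
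\end{proof}

\end{document}
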